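\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Constrained Navier--Stokes equations with no-slip walls]
{Global solutions of the 2D constrained Navier--Stokes equations in no-slip domains containing a half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-dimensional Navier--Stokes equations constrained to have constant kinetic energy, with the no-slip boundary condition. Their global theory on the torus and in the plane rests on an enstrophy identity that fails at a wall. We prove that a unique global solution exists, for every viscosity and every initial velocity of unit energy, in any connected open set that contains a half-plane. This includes the half-plane and all exterior domains. A square integrable control is allowed if it acts on a compact subset of the fluid whose complement is connected. The main step is a Gaussian estimate, away from the wall, for the vorticity of a solution that blows up. Bounded domains are not covered.
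\end{abstract}

\maketitle

\section{Introduction}

In two dimensions the incompressible Navier--Stokes equations have global solutions for every viscosity \cite{La}. The proof uses the dissipation of energy, which bounds $\int\|\nabla u\|^2dt$. Smooth Euler flows conserve energy, and this has led to viscous models in which the energy is held fixed. Caglioti, Pulvirenti and Rousset \cite{CPR} studied one such model for the vorticity. Brze\'zniak, Dhariwal and Mariani \cite{BDM}, following work on constrained heat flows \cite{CL,Ry}, projected the velocity equation onto the unit sphere $\M$ of the space of divergence-free fields in $L^2$. With a force $f$, the system is
\begin{equation}\label{eq:intro}
\begin{cases}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p=\nu\|\nabla u\|^2u+f-\langle f,u\rangle u,\\
\dv u=0,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0\in\M ,
\end{cases}
\end{equation}
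where $\|\cdot\|$ is the $L^2$ norm. The unforced system also arises as a metriplectic model \cite{LSSS}.

Global existence on $\mathbb T^2$ and $\R^2$ was proved in \cite{BDM} for $f=0$, and a stochastic version on $\mathbb T^2$ was treated in \cite{BD}. Satpathi \cite{Sa} and then Mohan \cite{Mo} studied the forced equation on $\mathbb T^2$ and its optimal control. These results concern domains without boundary. The constraint removes the energy estimate, and the proofs use instead the orthogonality of $(u\cdot\nabla)u$ and the Stokes operator applied to $u$. A no-slip wall creates vorticity and destroys this orthogonality. The failure of the global argument in the presence of a boundary is pointed out in \cite{BDM,BD}. The $L^2$ norm is scale invariant in two dimensions, so for small $\nu$ one faces a critical problem with large data.

We solve this problem for flow around obstacles and along a wall. The function spaces are defined in Section~\ref{sec:model}.

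\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be a connected open set containing a half-plane. Let $K\subset\Omega$ be compact, possibly empty, with $\Omega\setminus K$ connected. Let $f\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$ vanish outside $K$. Then for every $\nu>0$ and every $u_0\in\M$, problem \eqref{eq:intro} has a unique solution
\[
u\in C([0,\infty);\M)\cap L^2_{\rm loc}([0,\infty);V).
\]
If moreover $\Omega$ is uniformly $C^2$ and $u_0\in V$, then $u\in C([0,\infty);V)\cap L^2_{\rm loc}([0,\infty);D(A))$.
\end{theorem}

We write $u=w/\|w\|$, where for $f=0$ the field $w$ solves the Navier--Stokes equations with nonlinearity $(w\cdot\nabla)w/\|w\|$. Blow-up of $u$ at time $T$ means $w(T)=0$, so the question is one of backward uniqueness. Logarithmic convexity \cite{AN,BT} and the half-space theorem of Escauriaza, Seregin and \v Sver\'ak \cite{ESS} require bounds on the drift up to time $T$. Here only its $L^2$ norm is known, and this norm is not small.

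We use that the drift is a multiple of the solution. Without a boundary, this makes the Dirichlet quotient $\|\nabla w\|^2/\|w\|^2$ monotone \cite{CFKM,BDM}. In Section~\ref{sec:quot} we prove a version of this monotonicity with an exponential weight that hides the wall. The Biot--Savart law does not tolerate exponential weights, so the low frequencies of the drift must be treated separately. We control them in Section~\ref{sec:decay} by an induction on scales, in which the dissipation at one scale bounds the drift at the next. It follows that the vorticity decays in the half-plane like a Gaussian whose rate tends to infinity as $t\to T$.

In Section~\ref{sec:global} this decay lets us apply a Carleman estimate on an interval ending before $T$, where the drift is bounded. The weight is a variant of that in \cite{ESS}, translated in time as in \cite{EKPV2}. Deducing vanishing from fast Gaussian decay is in the spirit of \cite{EKPV}. The argument needs arbitrarily large distances from the wall, and it does not settle the case of bounded domains.

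\section{The constrained equations with a wall}\label{sec:model}

\subsection{General notations}
Points of $\R^2$ are written $(x,y)$. Let $H$ and $V$ be the closures in $L^2$ and $H^1$ of the smooth divergence-free fields with compact support in $\Omega$. Their elements are extended by zero to $\R^2$. We put
\[
\M=\{u\in H:\|u\|=1\},\qquad X_T=C([0,T];H)\cap L^2(0,T;V).
\]
The $L^p$ norm is $\|\cdot\|_p$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ scalar product or its extension to a duality. With $\nabla^\perp=(\partial_y,-\partial_x)$, a divergence-free field $w$ satisfies $\nabla^\perp\curl w=-\Delta w$. We fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[1,\infty)$.

\subsection{Operators and their properties}
Let $\Pi$ be the orthogonal projection onto $H$. The Stokes operator and the convective term are defined on $V$ by
\[
\langle Au,z\rangle=\langle\nabla u,\nabla z\rangle,\qquad
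\langle B(u,v),z\rangle=\langle(u\cdot\nabla)v,z\rangle=-\langle B(u,z),v\rangle .
\]
Ladyzhenskaya's inequality $\|z\|_4^2\le C\|z\|\,\|\nabla z\|$ gives $X_T\subset L^4((0,T)\times\R^2)$.

We need two weighted inequalities for the Helmholtz operator. It is essential that their constants do not depend on the spectral parameter.

\begin{lemma}\label{lem:ode}
Let $\lambda\in\R$ and $\alpha>0$. Let $g\in H^2(\R;\mathbb C)$ have compact support, and put $h=g''+\lambda g$. Then, with an absolute constant $C$,
\begin{align}
\|e^{-3\alpha y/4}g\|&\le C\alpha^{-1/2}\|h\|^{1/4}\|e^{-\alpha y}g\|^{3/4},\label{eq:ode1}\\
\|e^{-\alpha y/4}g'\|_\infty&\le C\alpha^{-1/4}\|h\|^{3/4}\|e^{-\alpha y}g'\|^{1/4}.\label{eq:ode2}
\end{align}
\end{lemma}

\begin{proof}
By scaling, take $\alpha=1$. If $\lambda<0$, Plancherel's theorem gives $\|g''\|\le\|h\|$, so we may replace $\lambda$ by $0$. Thus let $\lambda=k^2\ge0$. Variation of constants gives
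\[
g(y+2)+g(y-2)-2\cos(2k)\,g(y)=\int_{-2}^{2}\frac{\sin k(2-|s|)}{k}\,h(y+s)\,ds ,
\]
with the limiting kernel if $k=0$. The right side has $L^2$ norm at most $4\|h\|$. Multiplying by $e^{-y}\bar g(y+2)$ and integrating, we obtain
\[
(e^2-1-2e)\|e^{-y/2}g\|^2\le4e^2\|h\|\,\|e^{-y}g\|.
\]
Since $e^2-1-2e>0$ and $\|e^{-3y/4}g\|^2\le\|e^{-y/2}g\|\,\|e^{-y}g\|$, this proves \eqref{eq:ode1}.

Next, $(|g'|^2+\lambda|g|^2)'=2\operatorname{Re}(h\bar g')$, so $|g'(y)|^2\le2\int_{-\infty}^y|h||g'|$. Hence
\[
\|e^{-y/4}g'\|_\infty^2\le2\|h\|\,\|e^{-y/2}g'\|,\qquad
\|e^{-y/2}g'\|^2\le2\|h\|\,\|e^{-y}g'\|,
\]
and \eqref{eq:ode2} follows.
\end{proof}

\begin{lemma}\label{lem:helm}
Let $\lambda\in\R$ and $\alpha>0$. Let $F\in H^3(\R^2)$ vanish for large $|y|$, and put $F^*=(F^2+|\nabla F|^2)^{1/2}$. Then, with an absolute constant $C$,
\[
\alpha\,\|e^{-\alpha y}F^*\,\partial_yF\|\le C\alpha^{1/4}\,\|(\Delta+\lambda)F\|_{H^1}\,\|e^{-\alpha y}F^*\|.
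\]
\end{lemma}

\begin{proof}
Put $h=(\Delta+\lambda)F$ and take the Fourier transform in $x$. For each frequency $\xi$, apply \eqref{eq:ode1} with parameter $\lambda-\xi^2$ to the transforms of $F$ and of its first derivatives. H\"older's inequality in $\xi$ gives
\[
\|e^{-3\alpha y/4}F^*\|\le C\alpha^{-1/2}\|h\|_{H^1}^{1/4}\|e^{-\alpha y}F^*\|^{3/4}.
\]
By \eqref{eq:ode2}, and because $(1+\xi^2)^{-3/8}\in L^2(\R)$,
\begin{align*}
\|e^{-\alpha y/4}\partial_yF\|_\infty
&\le C\alpha^{-1/4}\int\|\hat h(\xi,\cdot)\|^{3/4}\|e^{-\alpha y}\partial_y\hat F(\xi,\cdot)\|^{1/4}\,d\xi\\
&\le C\alpha^{-1/4}\|h\|_{H^1}^{3/4}\|e^{-\alpha y}F^*\|^{1/4}.
\end{align*}
Multiply the two estimates.
\end{proof}

\subsection{The model}
A solution of \eqref{eq:intro} on $[0,T]$ is a function $u\in X_T$ with values in $\M$ and $u(0)=u_0$ that satisfies, as a $V'$-valued distribution,
\begin{equation}\label{eq:u}
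u'+\nu Au+B(u,u)=\nu\|\nabla u\|^2u+\Pi f-\langle f,u\rangle u .
\end{equation}
Given such a solution, put $w=u\exp\int_0^t(\langle f,u\rangle-\nu\|\nabla u\|^2)\,ds$. Then
\begin{equation}\label{eq:w}
w'+\nu Aw+\frac{B(w,w)}{\|w\|}=\|w\|\,\Pi f,\qquad w(0)=u_0 .
\end{equation}
Conversely, a solution $w\in X_T$ of \eqref{eq:w} with $w(t)\neq0$ for all $t$ satisfies
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\|w\|^2=-\nu\|\nabla w\|^2+\|w\|\langle f,w\rangle ,
\end{equation}
and $u=w/\|w\|$ solves \eqref{eq:u}. We may therefore work with \eqref{eq:w}. By \eqref{eq:energy}, the function
\[
W(t)=\|w(t)\|\exp\Big(-\int_0^t\|f\|\,ds\Big)
\]
is absolutely continuous and nonincreasing.

\section{Local existence and uniqueness}\label{sec:local}

\begin{proposition}\label{prop:local}
For $u_0\in\M$, equation \eqref{eq:w} has a unique maximal nonvanishing solution on an interval $[0,T)$. If $T<\infty$, then $\|w(t)\|\to0$ as $t\to T$. If $\Omega$ is uniformly $C^2$ and $u_0\in V$, then $w\in C([0,T);V)\cap L^2_{\rm loc}([0,T);D(A))$.
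\end{proposition}

\begin{proof}
Let $w^0=e^{-\nu tA}u_0$. Given a small $\delta>0$, take $s\le1$ so small that, on $[0,s]$,
\[
\|w^0(t)\|\ge\tfrac34,\qquad\|w^0\|_{L^4L^4}\le\delta,\qquad\|f\|_{L^2L^2}\le\delta^2 .
\]
On the ball $\|w-w^0\|_{X_s}\le\delta$, the map $w\mapsto B(w,w)/\|w\|-\|w\|\Pi f$ into $L^2(0,s;V')$ is bounded by $C\delta^2$ and has Lipschitz constant $C\delta$. The contraction principle gives a local solution.

Let $w,\tilde w$ be solutions with forces $f,\tilde f$, whose norms lie between two positive constants, and let $z=\tilde w-w$. The difference of the convective terms, tested with $z$, is
\[
\frac{\langle B(z,w),z\rangle}{\|\tilde w\|}+\Big(\frac1{\|\tilde w\|}-\frac1{\|w\|}\Big)\langle B(w,w),z\rangle=O(\|\nabla w\|\,\|z\|\,\|\nabla z\|).
\]
Consequently
\begin{equation}\label{eq:diff}
\frac{d}{dt}\|z\|^2+\nu\|\nabla z\|^2\le C(1+\|\nabla w\|^2+\|f\|)\|z\|^2+C\|\tilde f-f\|^2 ,
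\end{equation}
which gives uniqueness.

Suppose $T<\infty$ and $\lim_{t\to T}W(t)>0$. Then \eqref{eq:energy} and \eqref{eq:w} give $w\in L^2(0,T;V)$ and $w'\in L^2(0,T;V')$. So $w$ has a nonzero limit in $H$ and can be continued, a contradiction.

In a uniformly $C^2$ domain, $\|z\|_{H^2}\le C(\|Az\|+\|z\|)$ for $z\in D(A)$ \cite[Chapter III]{So}. Also $\|B(u,z)\|\le C\|u\|_4\|z\|_{H^1}^{1/2}\|z\|_{H^2}^{1/2}$. Hence $z\mapsto B(u,z)$ has small norm from $CV\cap L^2D(A)$ to $L^2H$ on time intervals where $\|u\|_{L^4L^4}$ is small. The linear equation $z'+\nu Az+B(u,z)=\|w\|\Pi f$ with $z(0)=u_0\in V$ therefore has a solution in this class. It equals $w$ by uniqueness for that equation in the energy class.
\end{proof}

\subsection{The vorticity of a solution that blows up}
From here until the proof of Theorem~\ref{thm:main}, we assume the hypotheses of that theorem and, for a contradiction, that $T<\infty$.

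Choose coordinates with $\{y>0\}\subset\Omega\setminus K$. Use $\nu t$ as the time variable and rename the force. Move the origin of time close to $T$, and multiply $w$ by a positive constant, which preserves the differential equation in \eqref{eq:w}. We may then assume that $T\le1$ and
\begin{equation}\label{eq:W}
W\le\|w\|\le2W,\qquad W\le1,\qquad W'\le0,\qquad\lim_{t\to T}W(t)=0 .
\end{equation}
Put
\[
\omega=\curl w,\qquad\gamma=\frac1{\nu\|w\|},\qquad U=\gamma w .
\]
Then $\|U(t)\|=1/\nu$, and in $\Omega\times(0,T)$,
\begin{equation}\label{eq:vort}
\omega_t+U\cdot\nabla\omega=\Delta\omega+\|w\|\curl f .
\end{equation}
The last term vanishes outside $K$.

\begin{lemma}\label{lem:reg}
Let $O_\delta$ be the set of points at distance greater than $\delta>0$ from $K\cup(\R^2\setminus\Omega)$. For each compact interval $J\subset(0,T)$,
\[
\omega\in C(J;H^1(O_\delta))\cap L^2(J;H^2(O_\delta)),\qquad U\in C(J;H^2(O_\delta)).
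\]
In particular, $U$ is bounded on $O_\delta\times J$, and $\sup_{t\in J,\,y>d}|U|\to0$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a cutoff with bounded derivatives, supported in some $O_{\delta'}$ and vanishing near $t=0$. Then $g=\zeta\omega\in L^2L^2$ satisfies
\[
g_t-\Delta g+\dv(Ug)=h:=(\zeta_t+\Delta\zeta+U\cdot\nabla\zeta)\omega-2\dv(\omega\nabla\zeta).
\]
On intervals ending before $T$ we have $U\in L^4L^4$, so $h\in L^2H^{-1}+L^{4/3}L^{4/3}$. The operator $(\partial_t-\Delta)^{-1}$ maps this space into $\mathcal Y=CL^2\cap L^2H^1$. In particular, $(\partial_t-\Delta)^{-1}\dv$ maps $L^{4/3}L^{4/3}$ into $L^2L^2$. On intervals where $\|U\|_{L^4L^4}$ is small, the map $g\mapsto(\partial_t-\Delta)^{-1}\dv(Ug)$ is therefore a contraction on both $L^2L^2$ and $\mathcal Y$. Hence $g\in\mathcal Y$.

This holds for all such cutoffs. Since $-\Delta w=\nabla^\perp\omega$, we get $U\in L^2H^2\subset L^2L^\infty$ on the support of $\zeta$, and $h\in L^2L^2$. The same map is now a contraction on $CH^1\cap L^2H^2$ on short intervals. This proves the claim for $\omega$. Elliptic regularity gives the claim for $U$.
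\end{proof}

\section{A weighted Dirichlet quotient}\label{sec:quot}

Fix $0<\ell<T$ and put $I=[T-\ell,T)$. For $m>0$ define the high-frequency part of the drift by
\[
U^{(m)}=-\Delta(m^2-\Delta)^{-1}U .
\]
The Fourier transform gives
\begin{equation}\label{eq:filter}
\|U^{(m)}\|\le1/\nu,\qquad\|U-U^{(m)}\|_\infty\le m/\nu .
\end{equation}

\begin{definition}
A pair $(m,d)$ of positive numbers is \emph{admissible} if, on $I$,
\[
U=\rho(t)\,U^{(m)}+b,\qquad1\le\rho\le2,\qquad\int_I\|b(t)\|^2_{L^\infty(y>d)}\,dt\le1 ,
\]
for some measurable function $\rho$.
\end{definition}

The scaling $w\mapsto m^{-1}w(\cdot/m,\cdot/m^2)$ preserves \eqref{eq:W}, the vorticity equation in $\{y>0\}$, and admissibility. It sends $(m,d,\ell)$ to $(1,md,m^2\ell)$. In this section we assume that $(1,d)$ is admissible.

We use a small parameter $a\in(0,1)$. Constants $C$ depend only on $\nu$ until $a$ is fixed. We always take $d$ large in terms of $a$ and $\nu$, and in particular $d^4e^{-ad/2}\le1$.

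\subsection{The weighted equation}
Define functions of $y$ by
\[
\zeta=\kappa(y-d),\qquad\eta=\zeta^8,\qquad\phi=ad\big(\kappa(4y/d-5)-1\big),\qquad\chi=e^\phi\eta .
\]
Thus $\phi=-ad$ for $y\le5d/4$, and $\chi=1$ for $y\ge3d/2$. Moreover,
\[
0\le\phi'\le Ca\le\tfrac12,\qquad|\phi''|+|\phi'''|+|\phi''''|\le C/d .
\]
We split the conjugated operator into its symmetric and antisymmetric parts:
\[
G=e^\phi(1-\Delta)e^{-\phi}=D+L,\qquad D=1-\phi'^2-\Delta,\qquad L=2\phi'\partial_y+\phi''.
\]
By the Lax--Milgram lemma and elliptic regularity, $D$ and $G$ are isomorphisms $H^1\to H^{-1}$ and $H^2\to L^2$, with uniform bounds. The commutator
\begin{equation}\label{eq:comm}
[D,L]=-4\partial_y\phi''\partial_y+4\phi'^2\phi''-\phi''''
\end{equation}
has coefficients of size $O(1/d)$. Put
\[
v=\chi\omega,\qquad\Psi=D^{-1}v,\qquad\sigma=e^{-ad}\|w\|,
\]
\[
E=\langle v,\Psi\rangle,\qquad Z=\|v\|^2,\qquad P=\langle Dv,v\rangle .
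\]
Then $E$ is comparable to $\|v\|_{H^{-1}}^2$, $P$ is comparable to $\|v\|^2_{H^1}$, and
\begin{equation}\label{eq:basic}
E\le C\|w\|^2,\qquad Z^2\le EP .
\end{equation}
By Lemma~\ref{lem:reg}, $E$ and $Z$ are locally absolutely continuous on $I$. For a divergence-free field $Q\in H^1$, put
\[
\mathcal T(Q,v,z)=\int v\,Q\cdot(\nabla z+z\nabla\phi).
\]
Since $\int zQ\cdot\nabla z=0$, we have
\begin{equation}\label{eq:skew}
|\mathcal T(Q,z,z)|\le Ca\|Q\|\,\|z\|_{H^1}^2 .
\end{equation}

\begin{lemma}\label{lem:eq}
For almost every $t\in I$ and every $z\in H^1(\R^2)$,
\begin{equation}\label{eq:v}
\langle v_t,z\rangle=\langle v-Dv-Lv+g,z\rangle+\mathcal T(U,v,z),
\end{equation}
where $\|g\|_{H^{-1}}\le C(P^{1/2}/d+d^3\sigma)$.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:vort} by $\chi$ gives \eqref{eq:v} with
\[
g=e^{-ad}\big(\eta''\omega-2\partial_y(\eta'\omega)+\omega\,U\cdot\nabla\eta\big).
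\]
This is supported in $\Sigma=\{d\le y\le d+1\}$, where $|\eta'|+|\eta''|\le C\zeta^6$. With $\zeta_1=1-\kappa(y-d-1)$,
\[
e^{-2ad}\|\zeta^4\omega\|^2_{L^2(\Sigma)}\le e^{-ad}\langle\omega,\zeta_1v\rangle
=e^{-ad}\langle w,\nabla^\perp(\zeta_1v)\rangle\le C\sigma P^{1/2}.
\]
By H\"older's inequality,
\[
e^{-ad}\|\zeta^6\omega\|_{L^3(\Sigma)}\le\big(e^{-ad}\|\zeta^4\omega\|_{L^2(\Sigma)}\big)^{1/2}\|v\|_6^{1/2}\le C\sigma^{1/4}P^{3/8}.
\]
Since $\|U\|=1/\nu$ and $H^1\subset L^6$, we get $\|g\|_{H^{-1}}\le C(\sigma^{1/2}P^{1/4}+\sigma^{1/4}P^{3/8})$. Young's inequality finishes the proof.
\end{proof}

\subsection{Cancellation in the convective term}
Introduce the screened stream function and its weighted version,
\[
\psi=(1-\Delta)^{-1}\omega,\qquad\Phi=\chi\psi .
\]
Then $\|\psi\|_{H^1}\le\|w\|$ and $U^{(1)}=\gamma\nabla^\perp\psi$. Also
\begin{equation}\label{eq:Phi}
G\Phi=v+k,\qquad k=-e^{-ad}(2\eta'\psi_y+\eta''\psi),\qquad\|k\|\le C\sigma,\qquad Lk=0 .
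\end{equation}
The field $\psi U^{(1)}=\frac\gamma2\nabla^\perp\psi^2$ is divergence free. Therefore
\begin{equation}\label{eq:null}
|\mathcal T(U^{(1)},\Phi,z)|=\Big|\int\psi U^{(1)}\cdot\big(\nabla(\chi z)-e^{\phi}z\nabla\eta\big)\Big|\le C\sigma\|z\|_{H^1}.
\end{equation}

Call a time $t\in I$ \emph{active} if $E(t)>e^{-ad}W(t)^2$. At active times define
\[
q=Z/E\ge\tfrac34,\qquad r=v-q\Psi,\qquad N=\langle Dr,r\rangle .
\]
Direct computation gives
\begin{equation}\label{eq:alg}
\langle v,r\rangle=0,\qquad\langle Dv,r\rangle=N=P-q^2E,\qquad Eq'=2\langle v_t,r\rangle .
\end{equation}
At active times $\sigma\le2e^{-ad/2}E^{1/2}$, and so
\begin{equation}\label{eq:tiny}
d^3(1+q)\sigma\le CP^{1/2}/d .
\end{equation}

\begin{lemma}\label{lem:dec}
At active times, $v=q\Phi+r+r_1+L\Phi$, where
\begin{align}
\|r_1\|_{H^2}&\le C\big(aN^{1/2}+P^{1/2}/d\big),\label{eq:r1}\\
\|U^{(1)}L\Phi\|&\le C\big(a^{1/4}N^{1/2}+(P/d)^{1/2}\big).\label{eq:main}
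\end{align}
\end{lemma}

\begin{proof}
Define $r_1=q(\Psi-\Phi)-L\Phi$. By \eqref{eq:Phi}, \eqref{eq:tiny} and interior elliptic regularity,
\begin{equation}\label{eq:Phibound}
\|\Phi\|_{H^2}+\|\Phi\|_{H^3(y>d+2)}\le CP^{1/2}.
\end{equation}
We have $G\Psi=v+L\Psi$ and $GL\Phi=Lv+[D,L]\Phi$. Hence
\[
Gr_1=-Lr-qk-[D,L]\Phi .
\]
Now \eqref{eq:r1} follows from \eqref{eq:comm}, \eqref{eq:tiny} and \eqref{eq:Phibound}. Equation \eqref{eq:Phi} also gives
\begin{equation}\label{eq:quasi}
(D-q)\Phi=r+r_1\qquad\text{for }y>d+1 .
\end{equation}

We turn to \eqref{eq:main}. Since $\|\phi''\Phi\|_\infty\le CP^{1/2}/d$, only $\gamma\|\phi'\,\nabla\psi\,\Phi_y\|$ has to be estimated. Cover $[5d/4,3d/2]$ by consecutive intervals $J_i$ of length $\sqrt d$. Let $J_i^*$ be the concentric interval of triple length, and let $\alpha_i$ be the value of $\phi'$ at its centre. We use the same symbols for the corresponding horizontal strips. They lie in $\{y>d+2\}$. On $J_i^*$,
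\[
|\phi'-\alpha_i|\le Cd^{-1/2},\qquad C^{-1}e^{-\phi}\le c_ie^{-\alpha_iy}\le Ce^{-\phi}
\]
for a suitable $c_i>0$.

Choose a cutoff $\xi_i(y)$ equal to $1$ on $J_i$ and supported in $J_i^*$, with derivatives of orders one to three bounded by $Cd^{-1/2}$. Put $F_i=\xi_i\Phi$. By \eqref{eq:quasi},
\[
(\Delta+q-1+\alpha_i^2)F_i=-\xi_i(r+r_1)+(\alpha_i^2-\phi'^2)F_i+[\Delta,\xi_i]\Phi .
\]
The $H^1$ norm of the right side is at most $C(N^{1/2}+(P/d)^{1/2})$.

On $J_i^*$ we have $\psi=e^{-\phi}\Phi$. Therefore $|\nabla\psi|\le Cc_ie^{-\alpha_iy}F_i^*$ on $J_i$, and $c_ie^{-\alpha_iy}F_i^*\le C(|\psi|+|\nabla\psi|)$ on $J_i^*$. Lemma~\ref{lem:helm} yields
\[
\alpha_i\|\nabla\psi\,\Phi_y\|_{L^2(J_i)}\le Ca^{1/4}\big(N^{1/2}+(P/d)^{1/2}\big)\|\psi\|_{H^1(J_i^*)} ,
\]
which is trivially true if $\alpha_i=0$. By \eqref{eq:Phibound},
\[
\|(\phi'-\alpha_i)\nabla\psi\,\Phi_y\|_{L^2(J_i)}\le C(P/d)^{1/2}\|\psi\|_{H^1(J_i)} .
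\]
Sum the squares over $i$ and use $\gamma\|\psi\|_{H^1}\le1/\nu$.
\end{proof}

\begin{proposition}\label{prop:ineq}
There is $a>0$, depending only on $\nu$, such that for large $d$ the following hold. Almost everywhere on $I$,
\begin{equation}\label{eq:Z}
Z'\le-P+2Z+Ce^{-ad/2}W^2 .
\end{equation}
At almost every active time, with $S=N/(q^2E)$ and $\beta=\|b\|_{L^\infty(y>d)}$,
\begin{equation}\label{eq:q}
\Big(\frac1q\Big)'\ge S-\frac Cd-\frac{C\beta^2}{q},\qquad|(\log E)'|\le Cq\,(1+S^{1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Take $z=v$ in \eqref{eq:v}. By \eqref{eq:skew},
\[
\tfrac12Z'\le Z-P+C(a+1/d)P+Cd^3\sigma P^{1/2}.
\]
This gives \eqref{eq:Z} for small $a$ and large $d$.

At an active time take $z=r$. Antisymmetry of $L$ and \eqref{eq:comm} give
\[
|\langle Lv,r\rangle|=\tfrac q2|\langle[D,L]\Psi,\Psi\rangle|\le CqE/d\le CP/d .
\]
By \eqref{eq:tiny}, also $|\langle g,r\rangle|\le CP/d$. Write $U=\rho U^{(1)}+b$. Since $v$ is supported in $\{y\ge d\}$,
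\[
|\mathcal T(b,v,r)|\le C\beta Z^{1/2}N^{1/2}.
\]
In $\mathcal T(U^{(1)},v,r)$ insert the decomposition of Lemma~\ref{lem:dec}. Its four terms are estimated by \eqref{eq:null} with \eqref{eq:tiny}, by \eqref{eq:skew}, by \eqref{eq:r1} with $H^2\subset L^\infty$, and by \eqref{eq:main}. Thus
\[
|\mathcal T(U^{(1)},v,r)|\le Ca^{1/4}N+C(NP/d)^{1/2}.
\]
From \eqref{eq:alg} we obtain
\[
\tfrac12Eq'\le-N+Ca^{1/4}N+C(NP/d)^{1/2}+CP/d+C\beta Z^{1/2}N^{1/2}.
\]
Fix $a$ small and recall that $P=N+q^2E$. For large $d$, Young's inequality gives
\[
Eq'\le-N+Cq^2E/d+C\beta^2qE .
\]
This is the first inequality in \eqref{eq:q}.

Finally, $E'=2\langle v_t,\Psi\rangle$. With $z=\Psi$, the first term on the right of \eqref{eq:v} is $O((EP)^{1/2})$. By Ladyzhenskaya's inequality and \eqref{eq:basic},
\[
|\mathcal T(U,v,\Psi)|\le C\|v\|_4\|\Psi\|_{W^{1,4}}\le C(ZP)^{1/4}(EZ)^{1/4}\le C(EP)^{1/2}.
\]
As $P=q^2E(1+S)$, the second inequality follows.
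\end{proof}

\section{Gaussian decay of the vorticity}\label{sec:decay}

The parameter $a$ is now fixed. We first use the vanishing of $w$ at time $T$ on a single scale.

\begin{proposition}\label{prop:step}
There are $\theta_0,C,c>0$, depending only on $\nu$, with the following property. Suppose that $(m,d)$ is admissible, $md\ge\theta_0$, and $\varepsilon:=m\ell/d\le1/\theta_0$. Then on $I$,
\begin{equation}\label{eq:next}
U^{(m)}=\rho_*(t)\,U^{(2m)}+b_*,\quad1\le\rho_*\le1+C\varepsilon,\quad\int_I\|b_*\|^2_{L^\infty(y>2d)}dt\le C\varepsilon ,
\end{equation}
and
\begin{equation}\label{eq:small}
\|\omega(t)\|^2_{L^2(y>2d)}\le e^{-m^2(t-T+\ell)}\|\omega(T-\ell)\|^2_{L^2(y>d)}+Cm^2e^{-cmd}.
\end{equation}
\end{proposition}

\begin{proof}
Scale to $m=1$, so that $\varepsilon=\ell/d$.

\emph{Step 1: an almost increasing quantity.} Put
\[
\vartheta=\Big(1+\frac1{ad}\log\frac{E}{W^2}\Big)_+,\qquad\mathcal F=\frac{\vartheta^2}{q},
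\]
with both equal to zero at inactive times. They are locally absolutely continuous on $I$. By \eqref{eq:basic}, $\vartheta\le2$ for large $d$, so $\mathcal F$ is bounded.

Since $W'\le0$, \eqref{eq:q} gives $\vartheta'\ge-Cq(1+S^{1/2})/d$ at active times. Therefore
\begin{equation}\label{eq:F}
\mathcal F'\ge\vartheta^2S-\frac Cd-C\beta^2\mathcal F-\frac Cd\,\vartheta(1+S^{1/2})
\ge\frac12\vartheta^2S-\frac Cd-C\beta^2\mathcal F .
\end{equation}
This also holds almost everywhere on the inactive set, where we put $S=0$. Since $\int_I\beta^2\le1$, it follows that $\int_I\vartheta^2S<\infty$.

We claim that $\liminf_{t\to T}\mathcal F=0$. Otherwise, near $T$, the function $\vartheta$ is bounded below by a positive constant and $q$ is bounded above. Then $S$ is integrable, and so is $(\log E)'$ by \eqref{eq:q}. This contradicts $E\le CW^2\to0$.

Multiply \eqref{eq:F} by $\exp(C\int_{T-\ell}^t\beta^2)$ and integrate up to a sequence of times tending to $T$ along which $\mathcal F\to0$. We obtain
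\begin{equation}\label{eq:budget}
\sup_I\mathcal F+\int_I\vartheta^2S\,dt\le C\varepsilon .
\end{equation}
Let $I_1=\{t\in I:\vartheta\ge1/2\}$. Then
\begin{equation}\label{eq:alt}
\frac1q\le C\varepsilon\ \text{ on }I_1,\qquad\int_{I_1}S\,dt\le C\varepsilon,\qquad E\le e^{-ad/2}W^2\ \text{ on }I\setminus I_1 .
\end{equation}

\emph{Step 2: proof of \eqref{eq:small}.} If $\theta_0$ is large, then $P\ge qZ\ge3Z$ on $I_1$. On $I\setminus I_1$ we have $3Z\le3(EP)^{1/2}\le P+3e^{-ad/2}W^2$. So \eqref{eq:Z} gives $Z'\le-Z+Ce^{-ad/2}$ on all of $I$. Integrate, and undo the scaling.

\emph{Step 3: proof of \eqref{eq:next}.} Put $\mathcal J=(4-\Delta)^{-1}\nabla^\perp$. Then $U^{(2)}=\gamma\mathcal J\omega$ and $U^{(1)}=\gamma\mathcal J(\omega+3\psi)$. Choose $\rho_*=1+3/q$ on $I_1$ and $\rho_*=1$ elsewhere. This gives $b_*=3\gamma\mathcal Jh$, where
\[
h=\psi-\omega/q\ \text{ on }I_1,\qquad h=\psi\ \text{ on }I\setminus I_1 .
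\]
In both cases $\|h\|_{H^{-1}}\le C\|w\|$.

Let $\zeta_2=\kappa(y-3d/2)$. The operator $\mathcal J$ maps $H^1$ into $H^2\subset L^\infty$. Its kernel is smooth away from the origin, and the kernel and its gradient are $O(e^{-s})$ at distance $s\ge1$. Splitting $h=\zeta_2h+(1-\zeta_2)h$, we get
\[
\|b_*\|_{L^\infty(y>2d)}\le C\gamma\|\zeta_2h\|_{H^1}+Ce^{-d/4}.
\]
On the support of $\zeta_2$ we have $\chi=1$ and $L=0$. On $I_1$, Lemma~\ref{lem:dec} therefore gives $\zeta_2h=-\zeta_2(r+r_1)/q$. Since $\gamma E^{1/2}\le C$,
\[
\gamma\|\zeta_2h\|_{H^1}\le\frac{C\gamma}{q}\big(N^{1/2}+P^{1/2}/d\big)\le C(S^{1/2}+1/d).
\]
On $I\setminus I_1$, equations \eqref{eq:Phi} and \eqref{eq:alt} give
\[
\gamma\|\zeta_2h\|_{H^1}\le C\gamma\|\Phi\|_{H^1}\le C\gamma(E^{1/2}+\sigma)\le Ce^{-ad/4}\le C/d .
\]
By \eqref{eq:alt}, the integral in \eqref{eq:next} is at most $C\varepsilon+C\ell/d^2\le C\varepsilon$.
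\end{proof}

\begin{theorem}\label{thm:gauss}
Let $w$ be as in \eqref{eq:W} and \eqref{eq:vort}. There are $c_0,C_0>0$, depending only on $\nu$, such that for every $\ell\in(0,T)$,
\[
\sup_{T-\ell/2\le t<T}\ \int_{y>C_0\sqrt\ell}e^{c_0y^2/\ell}\,\omega(t)^2\,dx\,dy<\infty .
\]
\end{theorem}

\begin{proof}
For $j\ge0$ put
\[
m_j=\frac{2^j\nu}{2\sqrt\ell},\qquad d_j=\theta m_j\ell ,
\]
where $\theta$ is large and depends only on $\nu$. We show by induction that every $(m_j,d_j)$ is admissible. By \eqref{eq:filter}, $U-U^{(m_0)}$ has norm at most $1/2$ in $L^2(I;L^\infty)$. This proves the case $j=0$.

Assume the claim up to $j$. For each $i\le j$ the pair $(m_i,d_j)$ is admissible, because $d_j\ge d_i$. Moreover,
\[
m_id_j\ge\theta\nu^2/4,\qquad m_i\ell/d_j=2^{i-j}/\theta .
\]
Proposition~\ref{prop:step} gives $U^{(m_i)}=\rho_iU^{(m_{i+1})}+b_i$, with
\[
1\le\rho_i\le1+C2^{i-j}/\theta,\qquad\|b_i\|_{L^2(I;L^\infty(y>d_{j+1}))}\le(C2^{i-j}/\theta)^{1/2}.
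\]
Successive substitution yields
\[
U=\rho_0\cdots\rho_j\,U^{(m_{j+1})}+(U-U^{(m_0)})+\sum_{i=0}^j\rho_0\cdots\rho_{i-1}\,b_i .
\]
For large $\theta$ the products are at most $e^{2C/\theta}\le2$. The last two terms together have norm at most $\frac12+C\theta^{-1/2}\le1$ in $L^2(I;L^\infty(y>d_{j+1}))$. The choice of $\theta$ does not depend on $j$ or $\ell$, so the induction closes.

Now apply \eqref{eq:small} to $(m_j,d_j)$. We have $m_j^2\ell=d_j^2/(\theta^2\ell)$ and $m_jd_j=d_j^2/(\theta\ell)$. Hence, for $t\ge T-\ell/2$,
\[
\|\omega(t)\|^2_{L^2(y>2d_j)}\le C_1e^{-c_1d_j^2/\ell}.
\]
Here $c_1$ depends only on $\nu$, and $C_1$ does not depend on $j$ or $t$. Sum over the strips $2d_j<y\le4d_j$, with $c_0=c_1/32$.
\end{proof}

\section{Global existence}\label{sec:global}

\subsection{Vanishing of the vorticity}
We use the following unique continuation theorem of Saut and Scheurer \cite{SS}. Let $O\subset\R^2$ be open and connected, and let $J$ be an open interval. Suppose that $g\in L^2_{\rm loc}(J;H^2_{\rm loc}(O))$ solves $g_t+Q\cdot\nabla g=\Delta g$, with $Q$ locally bounded. If $g$ vanishes on $O'\times J$ for a nonempty open set $O'\subset O$, then $g$ vanishes on $O\times J$.

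\begin{proposition}\label{prop:zero}
We have $\omega=0$ in $(\Omega\setminus K)\times(t_0,T)$, where $t_0=3T/4$.
\end{proposition}

\begin{proof}
Fix arbitrary times $t_0<t_-<t_+<t_2<T$. By unique continuation and Lemma~\ref{lem:reg}, it is enough to show that $\omega$ vanishes on some half-plane for $t_-<t<t_+$.

\emph{Step 1: the weight.} Put
\[
\mu(t)=e^{t-t_0}-1,\qquad\tau(t)=\kappa\Big(\frac{t-t_+}{t_2-t_+}\Big).
\]
On $[t_0,T]$ we have $0\le\mu\le1$ and $1\le\mu'=\mu''\le2$. For parameters $\Gamma,R,y_0\ge1$ define
\[
z=y-y_0-R\tau(t),\qquad h(z)=\Gamma R^2\big((1+z/R)^{3/2}-1\big),\qquad\varphi=\mu(t)h(z).
\]
We work in $\{z\ge1\}$. There $h\ge\Gamma Rz$, $h'\ge\Gamma R$, $h''>0$ and $|h''''|\le h'^2$. Also $h(2)\le6\Gamma R$. Set
\[
\Theta=\varphi_{tt}+4\varphi_y\varphi_{yt}+4\varphi_y^2\varphi_{yy}-\varphi_{yyyy}.
\]
Explicitly,
\begin{align*}
\Theta={}&\mu''h+4\mu\mu'h'^2+4\mu^2h'h''(\mu h'-R\tau')+\mu R^2\tau'^2h''\\
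&-(2\mu'\tau'+\mu\tau'')Rh'-\mu h''''.
\end{align*}
On the support of $\tau'$ we have $\mu\ge\mu(t_+)>0$. We can therefore fix $\Gamma$, depending only on $t_0,t_+,t_2$, so large that for all $R$ and $y_0$,
\begin{equation}\label{eq:Theta}
\Theta\ge h+2\mu h'^2\ge1,\qquad2\varphi_y^2+|\varphi_t|\le2\Theta .
\end{equation}

Next apply Theorem~\ref{thm:gauss} with $\ell$ so small that $c_0/\ell\ge3\Gamma$ and $t_1:=T-\ell/2>t_2$. Choose $y_0\ge C_0+1$ so large that, by Lemma~\ref{lem:reg},
\begin{equation}\label{eq:choice}
|U|\le\tfrac15\ \text{ on }\{y>y_0\}\times[t_0,t_1],\qquad\int_{y>y_0}e^{3\Gamma y^2}\omega(t_1)^2<\infty .
\end{equation}
From now on, constants may depend on everything except $R$.

\emph{Step 2: the Carleman estimate.} Let $g=\kappa(z-1)\omega$ and $F=e^\varphi g$. Then
\[
g_t-\Delta g=-U\cdot\nabla g+\mathcal R,\qquad|\mathcal R|\le CR\,(|\omega|+|\nabla\omega|)\,\mathbf 1_{\{1\le z\le2\}} .
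\]
Write $e^\varphi(g_t-\Delta g)=\mathcal SF+\mathcal AF$, where
\[
\mathcal S=-\Delta-\varphi_y^2-\varphi_t,\qquad\mathcal A=\partial_t+2\varphi_y\partial_y+\varphi_{yy}.
\]
Integration by parts in space gives
\[
2\langle\mathcal SF,\mathcal AF\rangle=\frac{d}{dt}\langle\mathcal SF,F\rangle+\int(4\varphi_{yy}F_y^2+\Theta F^2).
\]
With double integrals taken over $\R^2\times(t_0,t_1)$, it follows that
\begin{equation}\label{eq:carl}
\iint\big((\mathcal SF)^2+\Theta F^2\big)\le\iint e^{2\varphi}(g_t-\Delta g)^2+\|\nabla g(t_0)\|^2+\int(\varphi_y^2+\varphi_t)F^2\Big|_{t=t_1}.
\end{equation}
Here we used $\varphi(t_0)=0$ and $\varphi_t(t_0)\ge0$. By \eqref{eq:Theta},
\[
\int e^{2\varphi}|\nabla g|^2\le2\langle\mathcal SF,F\rangle+2\int(2\varphi_y^2+\varphi_t)F^2\le\int\big((\mathcal SF)^2+5\Theta F^2\big).
\]
Since $|U|\le1/5$, the drift contributes at most $2/5$ of the left side of \eqref{eq:carl}, and can be absorbed.

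To justify these steps, first multiply $g$ by $1-\kappa(y-n)$, and let $n\to\infty$ after the absorption. Theorem~\ref{thm:gauss} with $\ell=T/2$ gives Gaussian decay of $\omega$ on $[t_0,t_1]$. The local energy inequality gives Gaussian decay of $\nabla\omega$ in $L^2$ of space and time. For fixed $R$ we have $\varphi=O(y^{3/2})$, so the extra terms tend to zero.

\emph{Step 3: passage to the limit.} At $t=t_1$, on the support of $g$, we have $R\le y$ and $1+z/R\le y/R$. Thus $h\le\Gamma y^2$ and $h'\le2\Gamma y$. By \eqref{eq:choice}, the last term of \eqref{eq:carl} is bounded independently of $R$. So is $\|\nabla g(t_0)\|^2$. Hence
\[
\iint F^2\le CR^2e^{12\Gamma R}.
\]
For $t_-<t<t_+$ and $y>y_1:=y_0+7/\mu(t_-)$, we have $g=\omega$ and $\varphi\ge7\Gamma R$. Therefore
\[
\int_{t_-}^{t_+}\!\!\int_{y>y_1}\omega^2\le CR^2e^{-2\Gamma R}.
\]
Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
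Suppose $T<\infty$. By Proposition~\ref{prop:zero}, for almost every $t\in(t_0,T)$ the function $\omega(t)\in L^2(\R^2)$ is supported in the compact set $K\subset\Omega$. So \eqref{eq:vort} holds in all of $\R^2$ on this interval. Its source term belongs to $L^2H^{-1}$. The first part of the proof of Lemma~\ref{lem:reg} gives $\omega\in CL^2\cap L^2H^1$ on compact subintervals, and
\[
\frac12\frac{d}{dt}\|\omega\|^2=-\|\nabla^\perp\omega\|^2+\|w\|\langle f,\nabla^\perp\omega\rangle .
\]
Put $\Lambda=\|\omega\|^2/\|w\|^2$. We have $\langle\nabla^\perp\omega,w\rangle=\|\omega\|^2=\|\nabla w\|^2$. Combining the last identity with \eqref{eq:energy}, in the rescaled time, we get
\[
\frac12\|w\|^2\Lambda'=-\|\nabla^\perp\omega-\Lambda w\|^2+\|w\|\langle f,\nabla^\perp\omega-\Lambda w\rangle\le\frac14\|w\|^2\|f\|^2 .
\]
Thus $\Lambda$ is bounded near $T$. Since $(\log\|w\|)'\ge-\Lambda-\|f\|$, the norm $\|w\|$ stays away from zero. This contradicts \eqref{eq:W}.

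Hence $T=\infty$, and $u=w/\|w\|$ is the required solution. Uniqueness and the additional regularity follow from Proposition~\ref{prop:local}.
\end{proof}

\subsection{The control-to-state mapping}
The control problems of \cite{Sa,Mo} start from a state equation that can be solved for every control. We obtain this property in the presence of walls, for controls acting on $K$.

\begin{corollary}
Let $\Omega$ and $K$ be as in Theorem~\ref{thm:main}, and let $\nu,T>0$. The mapping $(u_0,f)\mapsto u$ is defined on all of $\M\times L^2((0,T)\times K;\R^2)$ and is locally Lipschitz with values in $X_T$.
\end{corollary}

\begin{proof}
Fix $(u_0,f)$. By Theorem~\ref{thm:main}, the solution of \eqref{eq:w} satisfies $\|w\|\ge2c$ on $[0,T]$ for some $c>0$. Inequality \eqref{eq:diff}, Gronwall's lemma and a continuity argument show that all solutions with nearby data have norm at least $c$ on $[0,T]$. By \eqref{eq:energy} they are uniformly bounded in $X_T$. Apply \eqref{eq:diff} to any two of them. The map $w\mapsto w/\|w\|$ is Lipschitz in $X_T$ on this set of solutions, which completes the proof.
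\end{proof}

\end{document}
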